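\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\LB}{L^{\rm BF}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Price of Balanced Fairness in Computer Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonald and Comte proposed to share the servers of a computer cluster according to balanced fairness, under arbitrary compatibility constraints. We determine by how much another policy can reduce the mean delay. For Poisson arrivals and i.i.d.\ exponential job sizes unknown to the scheduler, the supremum of the gain over all stable clusters of $S$ servers is exactly a factor $S$. For identical servers, it is of order $S/(\log S)^{3/2}$. Both results remain true with at most two servers per job. Most of this gain does not require giving up insensitivity: on suitable heavily loaded clusters, insensitive allocations gain a factor arbitrarily close to $S$, and a factor of order at least $S/(\log S)^2$ with identical servers.
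\end{abstract}

\section{Introduction}

Pooling the servers of a cluster raises a scheduling problem as soon as each job has access to only some of them. Bonald and Comte \cite{BC} describe these constraints by a graph between job classes and servers, and let several servers work on a job in parallel. Their algorithm combines FCFS with random interruptions. For exponential job sizes, it is stable whenever possible and its mean delay is that of balanced fairness \cite{BP}. The same delay is obtained by FCFS with redundant requests \cite{G15}. Bonald and Comte leave for future work the comparison of their algorithm with other policies in terms of efficiency. We ask how much any other policy can gain.

There are reasons to expect a small gain. Balanced fairness never leaves a server idle in the presence of a compatible job, and it maximizes the probability of an empty system among insensitive allocations \cite{BP}. For a fixed graph and a fixed traffic mix in which only the whole cluster saturates, it behaves in heavy traffic like a single pooled server \cite{CBL}. The closest earlier work is that of Gardner et al.\ \cite{G17}, extended in \cite{ARV}. They prove that priority to the least flexible jobs is optimal on nested graphs, and observe on small systems that FCFS performs well too. We are not aware of any earlier determination of the worst-case gap.

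We consider stable clusters of $S$ servers with Poisson arrivals and i.i.d.\ exponential job sizes, and all policies that do not know these sizes. Our first contribution is to show that no policy gains more than a factor $S$, and that this constant is sharp (Theorem~\ref{th:general}). It is approached by a static partition of the server capacities. We also bound the gain independently of $S$: if some policy keeps $L\ge2$ jobs in the cluster on average, then balanced fairness keeps $O(L^2\log L)$ jobs (Theorem~\ref{th:free}). The exponent $2$ cannot be lowered.

The example behind the factor $S$ uses very unequal capacities. Our main contribution concerns identical servers, where the worst-case gain has order $S/(\log S)^{3/2}$ (Theorem~\ref{th:identical}). One half of this result is a lower bound on the delay of every policy on every graph, at every stable load. The other half is a scheduling algorithm for a heavily loaded line of servers, where each job has at most two servers. For such a line, we also construct an insensitive allocation that gains a factor of order at least $S/(\log S)^2$, whatever the job size distribution (Theorem~\ref{th:insensitive}). Balanced fairness can thus be very far from the best insensitive allocation in terms of mean delay.

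Several tools are borrowed. We evaluate balanced fairness by the recursion of Bonald, Comte and Mathieu \cite{BCM}. It leads to chains of bottlenecks, which also appear in the heavy-traffic analysis of FCFS systems \cite{HCG}. The exponent $3/2$ comes from up-right matching: we use the upper bound of \cite{LS,RT,CS} and adapt the lower-bound construction of Shor \cite{Shor}. The idea of scheduling by tracking a virtual system is used for instance in \cite{SWZ}. Our insensitive allocation is built on Haar functions, which play a similar role in online balancing \cite{DFGR} and, combined with Laplace variables, in differential privacy \cite{XWG}.

Section~\ref{sec:model} describes the model. Sections~\ref{sec:general} and~\ref{sec:identical} bound the gain for arbitrary and identical servers, respectively. The two constructions for identical servers are given in Section~\ref{sec:algo}, and open questions in Section~\ref{sec:ccl}.

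\section{A computer cluster}
\label{sec:model}

The cluster has $S$ servers, of capacities $\mu_1,\ldots,\mu_S>0$, and $N$ job classes. Jobs of class $i$ arrive as a Poisson process of rate $\lambda_i>0$ and can use the servers of a non-empty set $\mathcal S_i$. The rates that a job receives from different servers add up. Unless otherwise stated, job sizes are i.i.d.\ exponential with unit mean. For each set $B$ of servers, let
$$
M(B)=\sum_{s\in B}\mu_s,\qquad
\Lambda(B)=\sum_{i:\mathcal S_i\subset B}\lambda_i,\qquad
\Delta(B)=M(B)-\Lambda(B).
$$
We call $\Delta(B)$ the slack of $B$. We always assume that $\Delta(B)>0$ for all $B\ne\emptyset$, which is equivalent to the stability condition of \cite[Theorem 1]{BC}, and we let $g(B)=\Lambda(B)/\Delta(B)$. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line.

\paragraph{Scheduling policies}

A policy splits the capacity of each server among the compatible jobs, possibly leaving some of it unused. It may be preemptive, randomized and history-dependent, and it may use the arrival rates. It knows neither the job sizes nor the future arrivals. (With known sizes, the gain is unbounded even for one server \cite{Bansal}.)

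Let $x_i(t)$ be the number of class-$i$ jobs at time $t$, starting from an empty cluster, and let $|x|=\sum_i x_i$. The cost of a policy is
$$
L=\limsup_{t\to\infty}\frac1t\int_0^t\E|x(u)|\,du.
$$
We denote by $L^*$ the infimum of $L$ over all policies. By Little's law, a ratio of costs is a ratio of mean delays.

Since sizes are exponential, any policy can be realized as follows. Each server $s$ has an independent Poisson process $D_s$ of \emph{ticks}, of rate $\mu_s$. At a tick, the server completes at most one job, each job being drawn with probability equal to its share of the server. Conversely, any rule that decides from past arrivals and ticks which job the next tick of each server will complete is a policy. Indeed, each server can work on that job, each completion can be credited to one of the servers involved with probability proportional to its capacity, and the ticks of an idle server can be simulated.

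We write $Y(u,t]$ for the increment of a process $Y$ over $(u,t]$. When $t$ is fixed, $Y[T]$ stands for $Y(t-T,t]$. Poisson processes are extended to negative times when convenient.

\paragraph{Insensitive allocations}

By the max-flow min-cut theorem, a vector $\phi\ge0$ of per-class service rates is feasible if and only if
\begin{equation}\label{eq:capacity}
\sum_{i:\mathcal S_i\subset B}(\phi_i-\lambda_i)\le\Delta(B)\quad\text{for all }B.
\end{equation}
A positive function $\Psi$ on $\mathbb N^N$ defines the rates $\phi_i(x)=\Psi(x-e_i)/\Psi(x)$ if $x_i>0$ and $\phi_i(x)=0$ otherwise, where $e_i$ is the $i$-th unit vector. Suppose that these rates are feasible and are shared equally within each class. The stationary distribution is then proportional to $\Psi(x)\prod_i\lambda_i^{x_i}$, provided this measure is finite, for every job size distribution with unit mean \cite{BP,Z}. We call such an allocation insensitive. Its cost is at least $L^*$ for all these distributions.

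\paragraph{Balanced fairness}

Balanced fairness is the insensitive allocation that fully uses every server having a compatible job, with the normalization $\Psi(0)=1$. We denote its cost by $\LB$. For exponential sizes, this is also the cost of the algorithm of \cite{BC}, whatever the frequency of interruptions.

Let $Z_z(B)\ge1$ be the normalizing constant of balanced fairness when only the classes with $\mathcal S_i\subset B$ are kept and their arrival rates are multiplied by $z$. Whenever this system is stable, \cite[Theorem 1]{BCM} gives
\begin{equation}\label{eq:recursion}
Z_z(\emptyset)=1,\qquad
Z_z(B)=\frac{\sum_{s\in B}\mu_sZ_z(B\setminus\{s\})}{M(B)-z\Lambda(B)}.
\end{equation}
A \emph{chain} is a sequence $\mathbf B=(B_1\subset\cdots\subset B_S)$ of sets of servers with $|B_k|=k$. Expanding \eqref{eq:recursion}, the constant of the whole cluster is
$$
Z_z=\prod_s\mu_s\ \sum_{\mathbf B}\prod_{k=1}^S\frac1{M(B_k)-z\Lambda(B_k)}.
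$$
As a sum of log-convex functions, $Z_z$ is log-convex in $z$. The derivative of $\log Z_z$ at $z=1$ is $\LB$, so that
\begin{equation}\label{eq:chain}
\LB=\sum_{\mathbf B}\omega(\mathbf B)\sum_{k=1}^Sg(B_k),
\end{equation}
where $\omega$ is the probability distribution on chains proportional to $\prod_k1/\Delta(B_k)$.

\section{Arbitrary servers}
\label{sec:general}

\paragraph{Level crossings}

Consider a policy of finite cost $L$. The time averages of the distribution of $x(t)$ are tight. Let $\nu$ be one of their limit points as $t\to\infty$, so that $\E_\nu|x|\le L$. Given a set $B$, let $n_B(x)$ be the number of jobs whose servers all lie in $B$, and let $\mu_B(x)$ be the total capacity of the servers compatible with at least one of these jobs.

The numbers of transitions of $n_B$ from $j$ to $j+1$ and from $j+1$ to $j$ differ by at most one. Hence $\Lambda(B)\,\nu(n_B=j)\le\E_\nu[\mu_B1_{\{n_B=j+1\}}]$. Multiplying by $\varphi(j+1)$ and summing, we get for any function $\varphi\ge0$,
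\begin{equation}\label{eq:crossing}
\Lambda(B)\,\E_\nu\varphi(n_B+1)\le\E_\nu[\mu_B\,\varphi(n_B)].
\end{equation}
The choice $\varphi(n)=n$ and the bound $\mu_B\le M(B)$ give the usual comparison with an M/M/1 queue:
\begin{equation}\label{eq:mm1}
g(B)\le L^*\quad\text{for all }B\ne\emptyset.
\end{equation}

\paragraph{A line of servers}

Our main example is the \emph{line}, which has $N=S$ classes and two parameters $\mu_1\ge1$ and $\eps\in(0,1/2]$:
$$
\mathcal S_1=\{1\},\quad\lambda_1=\mu_1-\eps,\qquad
\mathcal S_k=\{k-1,k\},\quad\lambda_k=\mu_k=1\quad(k\ge2).
$$
Each prefix $\{1,\ldots,k\}$ has slack $\eps$, and any other non-empty set has slack at least $1$.

A chain is determined by the indices $k$ at which $B_k$ is not a prefix and by the server added at each of these indices. There are thus at most $S^{2j}$ chains with $j$ such indices, each with weight at most $\eps^j$ times that of the chain of prefixes. The latter has therefore probability at least $1-S^2\eps$ under $\omega$, and \eqref{eq:chain} yields
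\begin{equation}\label{eq:line}
\LB\ge\frac{1-S^2\eps}{\eps}\left(S(\mu_1-\eps)+\frac{S(S-1)}2\right).
\end{equation}

\begin{theo}\label{th:general}
Every stable cluster of $S$ servers satisfies $\LB\le SL^*$. For each $S$, the constant is sharp: on the line, the ratio of $\LB$ to the cost of a static, insensitive partition of the capacities can be made arbitrarily close to $S$.
\end{theo}

\begin{proof}
The inequality follows from \eqref{eq:chain} and \eqref{eq:mm1}. On the line, let $\eps_k=\eps\sqrt{\lambda_k}/\sum_j\sqrt{\lambda_j}$. Let server $k$ reserve capacity $\sum_{j>k}\eps_j$ for class $k+1$ and the rest for class $k$. Class $k$ then has a processor-sharing queue of its own, of capacity $\lambda_k+\eps_k$. The cost is
$$
\sum_k\frac{\lambda_k}{\eps_k}=\frac1\eps\Big(\sum_k\sqrt{\lambda_k}\Big)^2\le\frac{(\sqrt{\mu_1}+S-1)^2}\eps.
$$
By \eqref{eq:line}, the ratio tends to $S$ as $\eps\to0$ and $\mu_1\to\infty$.
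\end{proof}

\paragraph{A bound independent of the cluster size}

The next result shows that a large gain is possible only in clusters that hold many jobs under every policy. We will need it for identical servers.

\begin{theo}\label{th:free}
Every stable cluster satisfies $\LB\le4L^*(2L^*+1)\log(4L^*+2)$.
\end{theo}

\begin{proof}
Take a policy of finite cost $L$, with $\nu$ as above. Note that $L>0$ by \eqref{eq:mm1}. Let
$$
p(B)=\sum_{i:\mathcal S_i\subset B}\nu(x_i>0)\le L.
$$
Fix $B\ne\emptyset$ and write $d_s=p(B)-p(B\setminus\{s\})$ for $s\in B$. Under $\nu$, server $s$ is counted in $\mu_B$ with probability at most $d_s$.

Let $m\ge1$ be the least integer such that $\nu(n_B<m)\ge1/2$. We apply \eqref{eq:crossing} to $\varphi(n)=\min(n,m)$. With $a=\E_\nu\varphi(n_B)$, this gives
$$
\Lambda(B)\Big(a+\frac12\Big)\le\sum_{s\in B}\mu_s\min(a,md_s).
$$
We have $a\le L$. We also have $m\le2a+1$, because $\nu(n_B\ge m-1)>1/2$. Hence
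$$
\Lambda(B)\le\sum_{s\in B}\mu_s\min(\beta,2d_s),\qquad\beta=\frac{2L}{2L+1}.
$$

Now let $z=1+1/(4L)$ and $\theta=(2/\beta)\log(4L+2)$, so that $z\beta=1-e^{-\theta\beta/2}$. Since $d\mapsto1-e^{-\theta d}$ is concave and increasing, $z\min(\beta,2d)\le1-e^{-\theta d}$ for all $d\ge0$. It follows that
$$
M(B)-z\Lambda(B)\ge\sum_{s\in B}\mu_se^{-\theta d_s}>0.
$$
The cluster thus remains stable when its arrival rates are multiplied by $z$, and \eqref{eq:recursion} gives $Z_z(B)\le e^{\theta p(B)}$ by induction on $|B|$. By log-convexity,
$$
\LB\le\frac{\log Z_z-\log Z_1}{z-1}\le4\theta L^2=4L(2L+1)\log(4L+2).
$$
We conclude by letting $L$ tend to $L^*$.
\end{proof}

\section{Identical servers}
\label{sec:identical}

We now assume that all servers have the same capacity, taken equal to $1$. Our main result is the following.

\begin{theo}\label{th:identical}
There are absolute constants $c,C>0$ such that, for all $S\ge2$:
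\begin{itemize}
\item[(i)] every stable cluster of $S$ identical servers satisfies $\displaystyle\LB\le\frac{CS}{(\log S)^{3/2}}L^*$;
\item[(ii)] the line with $\mu_1=1$ and $\eps=S^{-7}$ satisfies $\displaystyle\LB\ge\frac{cS}{(\log S)^{3/2}}L^*$.
\end{itemize}
\end{theo}

We prove (i) in this section and (ii) in the next one. By \eqref{eq:chain}, balanced fairness pays for all bottlenecks of a chain, whereas \eqref{eq:mm1} charges an arbitrary policy for only one of them. We show that a long chain of bottlenecks imposes an additional cost on every policy.

\paragraph{Staircases}

Fix a chain, number the servers so that $B_k=\{1,\ldots,k\}$, and let $\Delta_k=\Delta(B_k)$, with $\Delta_0=0$. Let $A_k$ be the arrival process of the jobs whose largest compatible server is $k$. Its rate is $1-\Delta_k+\Delta_{k-1}$.

A \emph{staircase} is a sequence $T_1\ge\cdots\ge T_S\ge T_{S+1}=0$. Take a time $t\ge T_1$. If a job counted in $A_k[T_k]$ has left by time $t$, it was completed by a tick of some server $j\le k$. This tick is counted in $D_j[T_j]$, since $T_j\ge T_k$. Under any policy, we thus have for all staircases with $T_1\le t$ simultaneously,
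$$
|x(t)|\ge\sum_k\big(A_k[T_k]-D_k[T_k]\big).
$$
Let $T$ be a bounded staircase, chosen as a randomized function of the tick processes $D_k[\cdot]$, independently of the arrivals. Taking expectations and summing by parts, we obtain
\begin{equation}\label{eq:staircase}
L^*\ge\E\sum_k\big(T_k-D_k[T_k]\big)-\E\sum_k\Delta_k(T_k-T_{k+1}).
\end{equation}
A good staircase covers unusually few ticks and steps down only where the slack is small. The following version of Shor's bound \cite{Shor}, whose proof is deferred to the appendix, takes care of the first requirement.

\begin{lemma}\label{lem:shor}
There is an absolute constant $c_1>0$ with the following property. Let $P_1,\ldots,P_m$ be independent Poisson processes of rate $\kappa\ge1$ on $[0,1]$, with $m\ge128$. One can choose $1\ge t_1\ge\cdots\ge t_m\ge0$, as a randomized function of these processes, so that
$$
\E\sum_{j=1}^m\big(\kappa t_j-P_j(t_j)\big)\ge c_1\sqrt{m\kappa}\,(\log m)^{3/4}.
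$$
\end{lemma}

\paragraph{Irregular bottlenecks}

The small slacks may have very different sizes and be placed arbitrarily along the chain. We therefore examine the chain at several resolutions. Let $w_k=g(B_k)/S$. By \eqref{eq:mm1} and the inequality $\Lambda(B_k)\le S$,
\begin{equation}\label{eq:w}
w_k\le L^*/S\quad\text{and}\quad w_k\le1/\Delta_k.
\end{equation}
Let $\ell=\lceil\log_2S\rceil$ and set $w_k=0$ for $S<k\le2^\ell$. For each power of two $b\le2^\ell$, cut $\{1,\ldots,2^\ell\}$ into consecutive intervals $J$ of length $b$ and define
$$
W(b)=b\sum_J\max_{k\in J}w_k.
$$
Then $\sum_kw_k\le W(b)\le2L^*$.

\begin{lemma}\label{lem:scale}
There are absolute constants $C$ and $h_*\ge2$ such that, for all powers of two $b$ and $h\ge h_*$ with $bh\le2^\ell$,
$$
W(b)\le\frac14W(bh)+\frac{2S}b+\frac{CL^*}{(\log h)^{3/2}}.
$$
\end{lemma}

\begin{proof}
We refer to the intervals of length $b$ as cells and to those of length $bh$ as blocks. Consider a block, and let $v$ be the maximum of $w$ on it. The block contributes $bhv$ to $W(bh)$ and at most $bhv$ to $W(b)$. Say that one of its cells is heavy if the maximum of $w$ on this cell is at least $v/8$.

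A block with fewer than $h/8$ heavy cells contributes at most $bhv/4$ to $W(b)$. The blocks with $v<1/b$ together contribute at most $2^\ell/b\le2S/b$. Call the remaining blocks good. It suffices to prove that
\begin{equation}\label{eq:good}
L^*\ge c(\log h)^{3/2}\sum_{\text{good blocks}}bhv.
\end{equation}

Let $m=h/16-1$. In a good block, taking every other heavy cell provides indices $k_0<\cdots<k_m$ such that $k_j-k_{j-1}\ge b$ and $w_{k_j}\ge v/8$. These indices are at most $S$, and $\Delta_{k_j}\le8/v$ by \eqref{eq:w}. Give the block the height
$$
\tau=(c_1v/16)^2\,mb\,(\log m)^{3/2},
$$
and let $\tau_0$ be the sum of the heights of the good blocks to its right. For $j=1,\ldots,m$, select $b$ servers in $(k_{j-1},k_j]$ and let $P_j(u)$ be the sum of $D_k[\tau_0+\tau u]-D_k[\tau_0]$ over these servers. The processes $P_j$ are independent and Poisson, of rate $\kappa=b\tau$. Since $bv\ge1$, we have $m\ge128$ and $\kappa\ge1$ if $h_*$ is large enough. Let $t_1,\ldots,t_m$ be given by Lemma~\ref{lem:shor}.

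Associate with the block the staircase equal to $\tau$ for $k\le k_0$, to $\tau t_j$ for $k_{j-1}<k\le k_j$, and to $0$ for $k>k_m$. Let $T$ be the sum of these staircases over all good blocks. Then $T_k=\tau_0+\tau t_j$ on each interval $(k_{j-1},k_j]$, and $T_k$ is deterministic outside these intervals.

In the first sum of \eqref{eq:staircase}, the ticks not counted in any $P_j$ are independent of $T$, so their compensated contribution has mean zero. In the second sum, the steps due to a block occur at $k_0,\ldots,k_m$ and add up to $\tau$. Each good block thus adds to the right-hand side of \eqref{eq:staircase} at least
$$
c_1\sqrt{mb\tau}\,(\log m)^{3/4}-\frac{8\tau}v=\frac{c_1^2}{32}\,mbv\,(\log m)^{3/2}.
$$
This proves \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:identical}(i)]
By Theorem~\ref{th:general}, we may assume that $\ell\ge8$. Let
$$
b_0=2^{\lceil3\ell/4\rceil},\qquad h_j=2^{\lfloor2^{-j}\ell/16\rfloor},\qquad b_{j+1}=b_jh_j.
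$$
All $b_j$ lie between $S^{3/4}$ and $2^\ell$. Let $n$ be the first index such that $h_n<h_*$. Then $4^{-n}\le C/\ell^2$, and $\log h_j\ge c2^{-j}\ell$ for $j<n$. Iterating Lemma~\ref{lem:scale} gives
$$
\sum_kw_k\le W(b_0)\le4^{-n}\,2L^*+\sum_{j<n}4^{-j}\left(2S^{1/4}+\frac{C2^{3j/2}L^*}{\ell^{3/2}}\right)
\le CS^{1/4}+\frac{CL^*}{\ell^{3/2}}.
$$
This holds for every chain, so \eqref{eq:chain} yields
$$
\LB\le CS^{5/4}+\frac{CS}{(\log S)^{3/2}}L^*.
$$
If $L^*\ge\sqrt S$, the first term is at most $CS^{3/4}L^*$ and the result follows. Otherwise, Theorem~\ref{th:free} gives $\LB\le C\sqrt S(\log S)L^*$, which also implies the result.
\end{proof}

\section{Scheduling algorithms for the line}
\label{sec:algo}

Throughout this section, all capacities are equal to $1$, and $\lambda_1=1-\eps$, $\lambda_2=\cdots=\lambda_S=1$. We denote by $A_k$ the arrival process of class $k$ and let $X_k=A_k-D_k$.

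We use two known results. The first is Kingman's bound \cite{K}: the supremum of a random walk or L\'evy process with mean $-a<0$ and variance $v$ per unit of time has mean at most $v/(2a)$. The second is the up-right matching theorem \cite{LS,RT,CS}. Take $n\ge2$ independent uniform points in a square, with independent fair signs, and match as many minus points as possible to distinct plus points lying above and to the right of them. The mean number of unmatched points is at most $C\sqrt n(\log n)^{3/4}$. Observe that the number of unmatched points bounds the excess of plus points over minus points below the graph of any non-increasing function.

\paragraph{A virtual cluster}

We first study a nested cluster, in which class $k$ can use all servers $1,\ldots,k$. Each server gives priority to the compatible class of smallest index, as in \cite{G17}. Besides $A_k$, class $k$ receives an independent Poisson process $R_k$ of extra arrivals, of rate $\eta\in[0,\eps/(2S)]$. Let $\hat X_k=X_k+R_k$ and denote by $\hat x(t)$ the state of this cluster, initially empty.

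\begin{lemma}\label{lem:nested}
For all $S\ge2$, $\eps\le1/2$ and $t\ge0$, we have $\E|\hat x(t)|\le C(S/\eps)(\log(S/\eps))^{3/2}$.
\end{lemma}

\begin{proof}
Let $t_{S+1}=t$. For $k=S,\ldots,1$, choose $t_k\in[0,t_{k+1}]$ such that $\hat x_k(t_k)=0$ and no tick in $(t_k,t_{k+1}]$ finds class $k$ empty. (Take $t_k=t_{k+1}$ if the class is empty at that time, and otherwise a time just before its current busy period.) During $(t_k,t_{k+1}]$, every tick of servers $1,\ldots,k$ completes a job of class at most $k$, and no other tick does. Hence
$$
\sum_{j\le k}\hat x_j(t_{k+1})=\sum_{j<k}\hat x_j(t_k)+\sum_{j\le k}\hat X_j(t_k,t_{k+1}].
$$
Summing over $k$ gives $|\hat x(t)|=\sum_k\hat X_k[T_k]$ for the staircase $T_k=t-t_k$. With $R=\sum_kR_k$, we deduce that
$$
|\hat x(t)|\le\sup_{T\ge0}\Big(X_1[T]+R[T]+\frac{\eps T}4\Big)
+\sup_{T_2\ge\cdots\ge T_S\ge0}\Big(\sum_{k\ge2}X_k[T_k]-\frac{\eps T_2}4\Big).
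$$
By Kingman's bound, the first term has mean at most $4/\eps$.

For the second term, fix $\tau\ge1$ and let, for $j\ge0$,
$$
G_j=\max_{\tau\ge T_2\ge\cdots\ge T_S\ge0}\ \sum_{k\ge2}\big(X_k[j\tau+T_k]-X_k[j\tau]\big).
$$
These variables are i.i.d. Scatter the points of $A_k$ and $D_k$ uniformly across the column $(k-1,k]$, with signs plus and minus respectively. Conditioning on the number of points, the matching theorem gives $\E G_0\le C\sqrt{S\tau}(\log(S\tau))^{3/4}$. Adding a point changes $G_0$ by at most one, so $\operatorname{Var}G_0\le2S\tau$ by the Poincar\'e inequality for Poisson processes \cite[Chapter 18]{LP}.

Take $\tau=C_1S\eps^{-2}(\log(S/\eps))^{3/2}$, with an absolute constant $C_1$ large enough that $\E G_0\le\eps\tau/8$. Cutting a staircase into strips of height $\tau$ shows that the second term is at most
$$
G_0+\sup_{n\ge0}\sum_{j=1}^n\Big(G_j-\frac{\eps\tau}4\Big).
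$$
By Kingman's bound, its mean is at most $\eps\tau/8+8S/\eps$.
\end{proof}

This lemma also shows that the exponent $2$ in Theorem~\ref{th:free} is optimal. Take $\eps=1/2$ and $\eta=0$. The product formula for nested clusters \cite{G17,BCM} reads $Z_z=\prod_k(k-z\Lambda_{k-1})/(k-z\Lambda_k)$, where $\Lambda_0=0$ and $\Lambda_k=k-1/2$ for $k\ge1$. Differentiating gives $\LB\ge2S^2/3$, whereas $L^*\le CS(\log S)^{3/2}$.

\paragraph{Scheduling algorithm}

We return to the line, with $\eps=S^{-7}$. The scheduler simulates the virtual cluster, using the real arrivals, the real ticks and fictitious arrivals $R_k$ of rate $\eta=\eps/(2S)$. When a virtual server helps a distant class, this help is relayed along the line by the intermediate servers.

Let $U_k$ count the ticks of servers $1,\ldots,k$ that do not complete a virtual job of class at most $k$. Each server $k$ keeps a counter $q_k$, initially zero. At each tick, say of server $j$, the scheduler proceeds as follows:
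\begin{enumerate}
\item It updates the virtual cluster and increments $q_k$ for each $k$ such that $U_k$ jumps.
\item If $q_j>0$, it decrements $q_j$ and offers the tick to class $j+1$. Otherwise, it offers the tick to class $j$.
\end{enumerate}
A tick offered to an empty class, or to class $S+1$, is lost. The use of the next tick of each server is determined by the current state, so this defines a policy.

\begin{proof}[Proof of Theorem~\ref{th:identical}(ii)]
Set $U_0=q_0=0$. Counting the virtual completions gives
\begin{equation}\label{eq:virtual}
\hat x_k(t)=\hat X_k(0,t]+U_k(0,t]-U_{k-1}(0,t].
\end{equation}
By time $t$, server $k$ has offered $U_k(0,t]-q_k(t)$ ticks to class $k+1$. The number of real arrivals of class $k$ minus the number of ticks offered to this class is therefore
$$
y_k(t)=\hat x_k(t)-q_k(t)+q_{k-1}(t)-R_k(0,t].
$$
By Lindley's formula, $x_k(t)=\max_{0\le u\le t}(y_k(t)-y_k(u))$. Summing over $k$, we get
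\begin{equation}\label{eq:tracking}
|x(t)|\le|\hat x(t)|+\sum_kH_k,\qquad H_k=\max_{0\le u\le t}\big(q_k(u)-R_k(u,t]\big).
\end{equation}

We first bound the counters. The process $U_k$ jumps only when $\hat x_k=0$. Applying \eqref{eq:virtual} between a time $v$ and the last jump of $U_k$ in $(v,u]$, if any, and then using induction on $k$, we find that
$$
U_k(v,u]\le\sum_{j\le k}\ \max_{v\le w\le u}\big(-\hat X_j(v,w]\big).
$$
Let $Y_j^\pm=\sup_{v\le u}\big(\pm\hat X_j(v,u]-(u-v)/(4S)\big)$. Since $-\hat X_j(v,w]=\hat X_j(w,u]-\hat X_j(v,u]$, the $j$-th maximum is at most $Y_j^++Y_j^-+(u-v)/(2S)$. Lindley's formula then gives
$$
q_k(u)=\max_{0\le v\le u}\big(U_k(v,u]-D_k(v,u]\big)
\le\sum_{j\le k}(Y_j^++Y_j^-)+\sup_{v\le u}\Big(\frac{u-v}2-D_k(v,u]\Big).
$$
Each of these $2k+1$ variables is the supremum of a L\'evy process with mean at most $-1/(8S)$ per unit of time, made of a linear drift and jumps $\pm1$ at total rate at most $3$. The exponential supermartingale with parameter $1/(24S)$ shows that it exceeds $a$ with probability at most $e^{-a/(24S)}$. Thus $\E q_k(u)^3\le CS^6$ for all $u$.

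For each integer $0\le j\le t$, let $Q_j$ be the maximum of $q_k$ over $[t-j-1,t-j]\cap[0,t]$. We have $Q_j\le q_k(t-j)+D_k(t-j-1,t-j]$, so that $\E Q_j^3\le CS^6$. Moreover,
$$
H_k\le\max_j\Big(Q_j-\frac{\eta j}2\Big)+\sup_{T\ge0}\Big(\frac{\eta T}2-R_k[T]\Big),
$$
and the last term has mean at most $1$ by Kingman's bound. Using $(Q-a)^+\le Q^3/a^2$, we obtain
$$
\E H_k\le1+\frac1\eps+\sum_{j\ge0}\frac{CS^6}{(1/\eps+\eta j/2)^2}\le1+\frac1\eps+CS^7\le\frac C\eps.
$$
By \eqref{eq:tracking} and Lemma~\ref{lem:nested}, the policy has cost at most $CS(\log S)^{3/2}/\eps$. On the other hand, $\LB\ge S^2/(3\eps)$ by \eqref{eq:line}.
\end{proof}

\paragraph{An insensitive allocation}

The above analysis relies on exponential sizes. The next result removes this assumption, at the expense of a factor $\sqrt{\log S}$.

\begin{theo}\label{th:insensitive}
Let $S=2^r$ with $r\ge1$. For all sufficiently small $\eps$, the line of $S$ identical servers admits an insensitive allocation whose cost $L$ satisfies $\LB/L\ge S/(24r^2)$, for every job size distribution with unit mean.
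\end{theo}

For other values of $S$, the same order is obtained by leaving fewer than half of the servers unused.

\begin{proof}
For each dyadic interval $J\subset\{1,\ldots,S\}$ of length at least $2$, let $\chi_J$ be the vector equal to $1$ on the left half of $J$, to $-1$ on its right half and to $0$ elsewhere. Any vector $x$ can be written as $x=\bar x\mathbf 1+\sum_Ja_J(x)\chi_J$, with $\bar x=|x|/S$ and $a_J(x)=\langle x,\chi_J\rangle/|J|$. Define
$$
V(x)=\frac\eps4\Big(\bar x+\frac1r\sum_J|a_J(x)|\Big),\qquad
\Psi(x)=e^{-V(x)}\prod_k\lambda_k^{-x_k}.
$$

We first check that the rates defined by $\Psi$ are feasible when $\eps\le1/(2S)$. The convex function $V$ has at $x$ a subgradient
$$
\gamma=\frac\eps4\Big(\frac{\mathbf 1}S+\frac1r\sum_J\sigma_J\frac{\chi_J}{|J|}\Big),\qquad|\sigma_J|\le1.
$$
We have $|\gamma_k|\le\eps/2$. The sum of $\chi_J/|J|$ over a given prefix lies in $[0,1/2]$, and is non-zero for at most one $J$ of each length. Hence the sum of $\gamma$ over any prefix is at most $3\eps/8$. Since $V(x)-V(x-e_k)\le\gamma_k$,
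$$
\phi_k(x)\le\lambda_ke^{\gamma_k}\le\lambda_k+\gamma_k+\eps^2.
$$
The left-hand side of \eqref{eq:capacity} is thus at most $3\eps/8+S\eps^2\le\eps$ if $B$ is a prefix, and at most $S\eps\le1$ for any other set. This proves feasibility.

The stationary distribution is proportional to $e^{-V(x)}\le e^{-\eps|x|/(4S)}$. By dominated convergence of Riemann sums, $\eps L/4$ tends to $S\,\E\bar y$ as $\eps\to0$, where $y$ has a density on $\mathbb R_+^S$ proportional to $\exp(-\bar y-\frac1r\sum_J|a_J(y)|)$. In the coordinates $(\bar y,a)$, the constraint $y\ge0$ reads
$$
\bar y\ge m(a):=\max_k\Big(-\sum_Ja_J\chi_J(k)\Big).
$$
Let the $a_J$ be independent Laplace variables of scale $r$. Integrating over $\bar y$ gives
$$
\E\bar y=1+\frac{\E[m(a)e^{-m(a)}]}{\E e^{-m(a)}}\le1+\E m(a),
$$
because $m(a)$ and $e^{-m(a)}$ are negatively correlated. Each $k$ belongs to $r$ intervals and $\E e^{\pm a_J/(2r)}=4/3$, so that $\E e^{m(a)/(2r)}\le S(4/3)^r$. By Jensen's inequality, $\E m(a)\le2r^2\log(8/3)\le2r^2$. Thus $\lim\eps L\le12Sr^2$, while $\liminf\eps\LB\ge S(S+1)/2$ by \eqref{eq:line}.
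\end{proof}

\section{Conclusion}
\label{sec:ccl}

For exponential job sizes unknown to the scheduler, the largest possible improvement over balanced fairness is a factor $S$ in mean delay, and a factor of order $S/(\log S)^{3/2}$ for identical servers. Insensitive allocations approach the first factor and come within $O(\sqrt{\log S})$ of the second. The large gains occur in heavily loaded clusters with a long chain of bottlenecks, whose costs add up under balanced fairness. These examples do not concern the symmetric random assignments simulated in \cite{BC}.

Two questions remain. For identical servers, the largest gain of an insensitive allocation lies between the orders $S/(\log S)^2$ and $S/(\log S)^{3/2}$, and we do not know its exact order. Besides, our insensitive allocations are tuned to the arrival rates, unlike balanced fairness. It would be useful to know how much of the gain survives without this information.

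\appendix
\section*{Appendix}

We prove Lemma~\ref{lem:shor}, following the multi-scale method of \cite{Shor}. The details are included because we need a bound that holds uniformly in $\kappa$ for a fixed number of columns.

Give each point of $P_j$ a uniform abscissa in $((j-1)/m,j/m]$. This yields a Poisson process of intensity $n=m\kappa$ in the unit square. The quantity to be bounded is $n$ times the area below the staircase $(t_j)$, minus the number of points below it. Let
$$
r=\lfloor\log_{128}m\rfloor\ge1,\qquad a=\frac1{\lceil2\sqrt r\rceil}\in\Big[\frac1{3\sqrt r},\frac1{2\sqrt r}\Big].
$$

\paragraph{Construction}

We build continuous non-increasing functions $f_0,\ldots,f_r$ from $[0,1]$ onto $[0,1]$, starting from $f_0(u)=1-u$. At stage $l=0,\ldots,r-1$, cut $[0,1]$ into intervals of length $w=8^{-l}$. On each such interval $J$, the function $f_l$ is affine and its slope is a multiple of $a$. Say that $J$ is active if this slope is negative. On the other intervals, we let $f_{l+1}=f_l$.

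For an active interval $J$, define the test region
$$
K_J=\{(u,v):\ u\text{ is in the middle half of }J,\ |v-f_l(u)|\le aw/8\}.
$$
Let $Y_J$ be the number of points in $K_J$, and let $Y'_J$ be an independent Poisson variable with mean
$$
\kappa_J=n\,\mathrm{area}(K_J)=naw^2/8\ge1,
$$
where the inequality follows from $n\ge128^r$. Let $\sigma_J$ be the sign of $Y'_J-Y_J$, with a fair coin in case of a tie. On $J$, we obtain $f_{l+1}$ by adding to $f_l$ the product of $\sigma_J$ and the tent function that has slopes $\pm a$ and vanishes at the ends of $J$. Both possible outcomes are non-increasing. The region $K_J$ lies between them, hence in the unit square. Finally, we set $t_j=f_r(j/m)$.

\paragraph{Separation of the test regions}

On the middle half of $J$, the tent has height at least $aw/4$. The region $K_J$ is thus at vertical distance at least $aw/8$ from the graph of $f_{l+1}$. It lies below this graph if $\sigma_J=1$ and above it otherwise. All later functions and test regions stay within vertical distance
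$$
\sum_{j>l}\frac{a8^{-j}}2=\frac{aw}{14}
$$
of the graph of $f_{l+1}$. In particular, all test regions are disjoint.

The slopes of $f_r$ are at most $1+ra\le2r$ in absolute value. Since $m\ge128^r\ge14r^{3/2}8^r$, the final staircase differs from $f_r$ by at most $2r/m\le3aw/56=aw/8-aw/14$. Up to a null set, $K_J$ therefore lies below the staircase if $\sigma_J=1$ and above it otherwise.

\paragraph{Mean gain}

The test regions are disjoint, and those of a stage are determined by the earlier stages. Given the earlier stages, the variables $Y_J$ of a stage are thus independent and Poisson with means $\kappa_J$, and the signs $\sigma_J$ are fair. Given all signs, the points outside the test regions still form a Poisson process, so this part of the square contributes zero on average. By symmetry, the conditional mean contribution of an active interval is
$$
\E\big[(\kappa_J-Y_J)1_{\{\sigma_J=1\}}\big]=\frac14\E|Y'_J-Y_J|\ge c\sqrt{\kappa_J}.
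$$
The last step follows from H\"older's inequality, since $Y'_J-Y_J$ has second moment $2\kappa_J$ and fourth moment $12\kappa_J^2+2\kappa_J\le14\kappa_J^2$.

At any abscissa that is not a multiple of $8^{-r}$, the slopes of $f_0,f_1,\ldots$ form a martingale that starts from $-1$ and has increments bounded by $a$. By Chebyshev's inequality, each interval is inactive with probability at most $ra^2\le1/4$. The total mean gain is therefore at least
$$
\sum_{l=0}^{r-1}\frac34\,8^l\,c\sqrt{\frac{na\,64^{-l}}8}\ \ge\ c\,r\sqrt{na}\ \ge\ c_1\sqrt{m\kappa}\,(\log m)^{3/4}.
$$
This proves the lemma. \hfill$\Box$

\end{document}
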